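# A Short Convergence Proof for Non-convex Stochastic Constrained Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained distributionally robust optimization (DRO) trains a model against every distribution within a prescribed divergence of the data. For non-convex losses and the Cressie-Read family, Zhang, Zhou, Prater-Bennette, Shen and Zou (2024) showed that their SFK-DRO iteration reaches an $\epsilon$-stationary point with $\mathcal O(\epsilon^{-3k_*-5})$ stochastic gradients. This paper gives a short, self-contained proof with the same step size, batch sizes and number of iterations, and with one hypothesis removed. The proof uses no mini-batch bias bound, no Lagrangian duality and no separate treatment of the $\chi^2$ case.

We also examine which iterate the guarantee applies to. The original proof produces a deterministic index, as does ours, while the original pseudocode selects an index from the observed gradients. We show that this selection can fail with the stated batch sizes, and that a larger primal batch makes it valid at the same order of complexity.

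## 1 Introduction

A model fitted to a training distribution $P_0$ may perform poorly when the test distribution is different. Constrained DRO protects against such shifts by solving
$$\inf_x\ \sup_{Q:\,D_{\varphi_k}(Q\|P_0)\le\rho}\ \mathbb E_{S\sim Q}[\ell(x;S)],\tag{1}$$
where $\ell$ is the loss, $D_{\varphi_k}$ is a Cressie-Read divergence and $\rho>0$ is the radius. The dual of the inner problem is an expectation under $P_0$ with two scalar variables $z=(\lambda,\eta)$. It can therefore be optimized with mini-batches whose size does not depend on the size of the dataset.

The SFK-DRO algorithm of Zhang et al. (2024) alternates a stochastic gradient step in $x$ with a stochastic Frank-Wolfe step in $z$ over a box. Their Theorem 1 guarantees an iterate that is nearly stationary in $x$ and nearly optimal in $z$ over the whole dual domain. This paper gives a simpler proof of that theorem.

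### 1.1 Challenges and Contributions

The original analysis meets three technical difficulties. We remove or shorten each of them, and then settle a question about the output.

- **Restricting the dual variables.** The original argument first locates the unrestricted dual optimizer by eliminating $\lambda$. It then proves strong duality for a second DRO problem that has both a constraint and a penalty. We instead check the sign of one derivative on each of three edges of the box. Convexity and Jensen's inequality then give an approximation error of $\rho\lambda_0$, half the original bound (Lemma 1).
- **Mini-batch bias.** The original argument bounds the difference between the expected mini-batch optimum and the true optimum, using the inverse-cdf analysis of Levy et al. (2020). We compare the iterate with the *population* minimizer, which is fixed before the batch is drawn. This comparison is unbiased, so the bias lemma and the batch-size condition it imposes are not needed.
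- **Convexity and smoothness.** The original argument treats $k_*=2$ and $k_*>2$ by different methods. One second derivative, which is a perfect square, covers both (Lemma 2).
- **The output index.** Theorem 1 holds at a deterministic index, which is what the original proof provides, and also at a uniformly random index. For the data-dependent index in the original pseudocode, the statement is false in general (Proposition 1). It becomes true with a larger primal batch (Proposition 2).

The complete proof of Theorem 1 is in Appendices A–C. It does not use the two propositions.

### 1.2 Related Work

**Constrained DRO.** The dual formulation is standard (Shapiro 2017; Duchi and Namkoong 2021). Keeping $\lambda$ away from zero to gain smoothness appears in Levy et al. (2020) and, for the KL divergence, in Qi et al. (2023). The closest work is Zhang et al. (2024), whose proof is the only earlier one we know of. The algorithm, the box, the constants and the plan of adding two descent inequalities are theirs. Our unbiased comparison rests on the idea behind the classical inequality $\mathbb E\min\le\min\mathbb E$, which is the easy half of Proposition 1 in Levy et al. (2020).

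**Penalized DRO.** Jin et al. (2021) analyzed non-convex DRO with a fixed multiplier $\lambda$, and Zhang et al. (2025) simplified that analysis. Since $\lambda$ is fixed there, those results do not give optimality over $\lambda$.

**Stochastic Gradient and Frank-Wolfe Methods.** The descent argument for stochastic gradient descent and the random output index follow Ghadimi and Lan (2013). For the Frank-Wolfe gap as a certificate of optimality, see Jaggi (2013). The descent estimate for the adaptive Frank-Wolfe step is from Lacoste-Julien (2016), and we bound its gradient noise as Reddi et al. (2016) do.

## 2 Preliminaries and Problem Model

### 2.1 Notations

The distribution $P_0$ is supported on $N$ samples, $x\in\mathbb R^d$ is the model parameter, $\|\cdot\|$ is the Euclidean norm, and $(t)_+=\max\{t,0\}$. We fix $k\in(1,2]$ and write
$$p=k_*=\frac{k}{k-1}\ge2,\qquad a=\big(1+k(k-1)\rho\big)^{1/p}>1.$$
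Note that $(p-1)(k-1)=1$ and $(p-1)k=p$.

### 2.2 Assumptions

As in Zhang et al. (2024), we assume that for every sample $s$:

- $0\le\ell(x;s)\le B$ for all $x$;
- $\ell(\cdot;s)$ is $G$-Lipschitz and has an $L$-Lipschitz gradient.

### 2.3 DRO Objective and Its Dual Form

The divergence in (1) is $\mathbb E_{P_0}[\varphi_k(dQ/dP_0)]$, where $\varphi_k(t)=\frac{t^k-kt+k-1}{k(k-1)}$. For $z=(\lambda,\eta)$ with $\lambda>0$, put
$$u=\frac{(k-1)(\ell(x;s)-\eta)_+}{\lambda},\qquad f(x;z;s)=\frac{\lambda u^p}{k}+\frac{\lambda a^p}{k(k-1)}+\eta .$$
The dual objective of Zhang et al. (2024) and its optimal value are
$$F(x;z)=\mathbb E_{S\sim P_0}[f(x;z;S)],\qquad \Phi(x)=\inf_{\lambda>0,\ \eta\in\mathbb R}F(x;\lambda,\eta).$$
At $\lambda=0$ the objective is defined by its limit, so allowing $\lambda=0$ does not change $\Phi$. The value $\Phi(x)$ equals the supremum in (1) (Shapiro 2017). This fact motivates the theorem but is not used in its proof.

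Since $p\ge2$, the function $f$ is continuously differentiable, with
$$\nabla_xf=u^{p-1}\nabla_x\ell,\qquad \partial_\lambda f=\frac{a^p-u^p}{k(k-1)},\qquad \partial_\eta f=1-u^{p-1}.\tag{2}$$

## 3 Analysis of Constrained DRO

This section states the two facts about $F$ that the algorithm needs. Both follow from (2).

### 3.1 Smooth and Lipschitz Approximation

Define
$$\bar\eta=\frac{B}{a-1},\qquad\bar\lambda=(k-1)\bar\eta,\qquad R=B+\bar\eta=a\bar\eta .$$
For $0<\lambda_0\le\bar\lambda$, let $\mathcal M=[\lambda_0,\bar\lambda]\times[-\bar\eta,B]$, and let $D$ be its diameter. This is the box of Zhang et al. (2024): their formulas reduce to ours because their $\omega$ satisfies $\omega^{1/(p-1)}=a$.

**Lemma 1.** *For every $x$,*
$$\min_{z\in\mathcal M}F(x;z)\le\Phi(x)+\rho\lambda_0 .$$

The reason is that only the constraint $\lambda\ge\lambda_0$ can block descent, and at the minimizer the slope in $\lambda$ is at most $\rho$.

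### 3.2 Convexity and Smoothness on Parameters

On $\mathcal M$ we have $0\le u\le U:=(k-1)R/\lambda_0$. Define
$$L_x=\frac{U^{p-2}G^2}{\lambda_0}+U^{p-1}L,\qquad L_z=\frac{U^{p-2}}{\lambda_0}\Big(1+\frac{R^2}{\lambda_0^2}\Big),$$
$$\sigma_0=U^{p-1}G,\qquad\sigma_1=1+U^{p-1}+\frac{a^p+U^p}{k(k-1)}.$$
These are the original constants written in terms of $U$. The one exception is that for $p=2$ the original $L_z$ is larger by $2R/\lambda_0^2$.

**Lemma 2.** *For every $x$ and $s$, the function $f(x;\cdot\,;s)$ is convex on the half-plane $\lambda>0$. For $z,z+\xi\in\mathcal M$,*
$$f(x;z+\xi;s)\le f(x;z;s)+\langle\nabla_zf(x;z;s),\xi\rangle+\tfrac{L_z}{2}\|\xi\|^2 .$$
*For $z\in\mathcal M$, the gradient $\nabla_xf$ is $L_x$-Lipschitz in $x$, $\|\nabla_xf\|\le\sigma_0$, and $\|\nabla_zf\|\le\sigma_1$.*

These properties pass to averages over $s$. They therefore hold for $F$ and for every mini-batch objective.

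## 4 Mini-Batch Algorithm

We recall the iteration. All samples are drawn independently from $P_0$, and ties are broken by any fixed rule.

> **Algorithm 1: SFK-DRO iteration (Zhang et al. 2024).**
> **Input:** $x_1\in\mathbb R^d$, $z_1\in\mathcal M$, positive integers $T,n_x,n_z$, and $\alpha,C>0$.
> For $t=1,\dots,T$:
> 1. Let $v_t$ be the average of $\nabla_xf(x_t;z_t;S)$ over $n_x$ fresh samples. Set $x_{t+1}=x_t-\alpha v_t$.
> 2. Let $\widehat F_t(z)$ be the average of $f(x_{t+1};z;S)$ over $n_z$ fresh samples. Set $h_t=\nabla\widehat F_t(z_t)$.
> 3. Choose $e_t\in\arg\min_{e\in\mathcal M}\langle h_t,e\rangle$. Set $g_t=\langle h_t,z_t-e_t\rangle$.
> 4. Set $\gamma_t=\min\{g_t/C,1\}$ and $z_{t+1}=z_t+\gamma_t(e_t-z_t)$.

Let $\Delta=F(x_1;z_1)-\inf_{x,\,z\in\mathcal M}F(x;z)$. It is finite because $F\ge-\bar\eta$ on $\mathcal M$.

**Theorem 1.** *Let $\epsilon>0$ and $\lambda_0=\frac{\epsilon}{8\rho}\le\bar\lambda$. Suppose that $C\ge\max\{D^2L_z,\,2L_x,\,D\sigma_1\}$, $\alpha=\frac1{2C}$, and*
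$$n_x\ge\frac{12L_x\sigma_0^2}{C\epsilon^2},\qquad n_z\ge\frac{48D^2\sigma_1^2}{\epsilon^2},\qquad T\ge\frac{48C\Delta}{\epsilon^2}.$$
*Then there is a deterministic index $t'\in\{1,\dots,T\}$ such that*
$$\mathbb E\|\nabla_xF(x_{t'+1};z_{t'})\|\le\epsilon,\qquad\mathbb E\big|F(x_{t'+1};z_{t'})-\Phi(x_{t'+1})\big|\le\epsilon.\tag{3}$$
*The same bounds hold if $t'$ is drawn uniformly from $\{1,\dots,T\}$, independently of the run.*

The original conditions $C\ge D^2L_z\ge2L_x$ and $D\sigma_1\le C$ imply our condition on $C$. The further condition on $n_z$ in the original theorem, which controls the mini-batch bias, is dropped.

For small $\epsilon$ we may take $C=D^2L_z=\Theta(\epsilon^{-p-1})$. Suppose $\Delta=\mathcal O(1)$, as is the case when $\lambda_1=\bar\lambda$. The smallest admissible parameters are then
$$T=\mathcal O(\epsilon^{-p-3}),\qquad n_x=\Theta(\epsilon^{-2p+2}),\qquad n_z=\Theta(\epsilon^{-2p-2}).$$
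The total cost is $T(n_x+n_z)=\mathcal O(\epsilon^{-3k_*-5})$, independently of $N$.

### 4.1 Proof Sketch of Theorem 1

Up to sampling noise, iteration $t$ decreases $F$ by at least $\big(\|\nabla_xF(x_t;z_t)\|^2+g_t^2\big)/(4C)$. The total decrease is at most $\Delta$, so both terms are small on average. Smoothness carries the gradient bound from $x_t$ to $x_{t+1}$. By convexity and unbiasedness, $\mathbb Eg_t$ bounds the expected suboptimality of $z_t$ in the box. Lemma 1 extends this bound to the whole dual domain. Appendix C gives the details.

## 5 Minimum-Score Output

The pseudocode of Zhang et al. (2024) returns the iterate with index
$$\hat t\in\arg\min_{1\le t\le T}\big(\|v_t\|^2+g_t^2\big).$$
Their proof obtains its index from an average of expectations, as ours does, and does not analyze $\hat t$. The distinction matters, because $\hat t$ can prefer a point with little noise to a point with a small gradient.

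**Proposition 1.** *Fix $k\in(1,2]$, $\rho>0$, $B\ge4$, $G=2$ and $L=3$, and let $\epsilon$ be sufficiently small. Let $\lambda_0,C,\alpha,n_x,n_z$ be as in Theorem 1, with $n_x\le\frac1{10\epsilon^2}$. Then there are a loss, a distribution $P_0$ and an initial point such that, with $T=\lceil48C\Delta\epsilon^{-2}\rceil$,*
$$\mathbb E\|\nabla_xF(x_{\hat t+1};z_{\hat t})\|\ge\tfrac32\epsilon .$$

The prescribed batch size $n_x=\lceil12L_x\sigma_0^2/(C\epsilon^2)\rceil$ falls in this range for every $k$ once $C$ is large. It can also do so for the smallest allowed $C$. Take $k=2$, $\rho=3/2$ and $B=1000$. Then $D\ge R=2000$, and every $C\ge D^2L_z\ge D^2R^2/\lambda_0^3$ gives
$$\frac{12L_x\sigma_0^2}{C}\le\frac{12G^2(G^2+RL)}{D^2}<0.08 .$$
Thus (3) is false in general for $\hat t$ under the original hypotheses. The next result restores it. Put
$$\Lambda=1+\sqrt{2\log T},\qquad H=RU^{p-1}+\frac{\bar\lambda a^p}{k(k-1)}+R.$$

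**Proposition 2.** *Under the hypotheses of Theorem 1, suppose also that $n_x\ge64\Lambda^2\sigma_0^2/\epsilon^2$ and $n_z\ge64\Lambda^2H^2/\epsilon^2$. Then (3) holds with $t'=\hat t$.*

With the choices of $C$ and $T$ in Section 4, both new thresholds are $\mathcal O(\epsilon^{-2p}\log(1/\epsilon))$. For small $\epsilon$ they lie below the original $n_z=\Theta(\epsilon^{-2p-2})$. It therefore suffices to raise $n_x$ to $n_z$. The original algorithm, including its output rule, then satisfies (3) with complexity $\mathcal O(\epsilon^{-3k_*-5})$.

## 6 Conclusion

The convergence of SFK-DRO follows from three sign checks on the boundary of the dual box, one second derivative, and a standard descent argument. The original parameters suffice for a deterministic or uniformly random output index. The minimum-score output needs a larger primal batch in general, which does not change the order of the total complexity.

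## References

- Duchi, J. C., and Namkoong, H. 2021. Learning models with uniform performance via distributionally robust optimization. *Annals of Statistics* 49(3).
- Ghadimi, S., and Lan, G. 2013. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization* 23(4).
- Jaggi, M. 2013. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. *ICML*.
- Jin, J., Zhang, B., Wang, H., and Wang, L. 2021. Non-convex distributionally robust optimization: Non-asymptotic analysis. *NeurIPS*. arXiv:2110.12459.
- Lacoste-Julien, S. 2016. Convergence rate of Frank-Wolfe for non-convex objectives. arXiv:1607.00345.
- Levy, D., Carmon, Y., Duchi, J. C., and Sidford, A. 2020. Large-scale methods for distributionally robust optimization. *NeurIPS*. arXiv:2010.05893.
- McDiarmid, C. 1989. On the method of bounded differences. *Surveys in Combinatorics*.
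- Qi, Q., Lyu, J., Chan, K.-S., Bai, E.-W., and Yang, T. 2023. Stochastic constrained DRO with a complexity independent of sample size. *TMLR*. arXiv:2210.05740.
- Reddi, S. J., Sra, S., Póczos, B., and Smola, A. 2016. Stochastic Frank-Wolfe methods for nonconvex optimization. arXiv:1607.08254.
- Shapiro, A. 2017. Distributionally robust stochastic programming. *SIAM Journal on Optimization* 27(4).
- Zhang, Q., Zhou, Y., Prater-Bennette, A., Shen, L., and Zou, S. 2024. Large-scale non-convex stochastic constrained distributionally robust optimization. *AAAI*. arXiv:2404.01200. Comparisons refer to the arXiv text.
- Zhang, Q., Zhou, Y., Khan, S., Prater-Bennette, A., Shen, L., and Zou, S. 2025. Revisiting large-scale non-convex distributionally robust optimization. *ICLR*.

## Appendix A: Proof of Lemma 1

Fix $x$. Since $0\le\ell\le B$, formula (2) gives the following signs on three edges of $\mathcal M$.

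- If $\eta=B$, then $u=0$, so $\partial_\eta F>0$.
- If $\eta=-\bar\eta$, then $u\ge(k-1)\bar\eta/\bar\lambda=1$, so $\partial_\eta F\le0$.
- If $\lambda=\bar\lambda$, then $u\le(k-1)R/\bar\lambda=a$, so $\partial_\lambda F\ge0$.

Let $z^*=(\lambda^*,\eta^*)$ minimize $F(x;\cdot)$ on $\mathcal M$. A partial derivative at $z^*$ can be positive only if its coordinate is at the lower endpoint, and negative only if it is at the upper endpoint. Hence $\nabla_zF(x;z^*)=(m,0)$ with $m\ge0$ and $m\lambda^*=m\lambda_0$.

The equation $\partial_\eta F=0$ says that $\mathbb E[u^{p-1}]=1$ at $z^*$. Jensen's inequality gives $\mathbb E[u^p]=\mathbb E[(u^{p-1})^k]\ge1$, so $m\le\frac{a^p-1}{k(k-1)}=\rho$. By convexity (Lemma 2), for all $\lambda>0$ and $\eta\in\mathbb R$,
$$F(x;\lambda,\eta)\ge F(x;z^*)+m(\lambda-\lambda^*)\ge F(x;z^*)-\rho\lambda_0.\qquad\blacksquare$$

## Appendix B: Proof of Lemma 2

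We use the usual computation for a perspective function. Consider $\psi(r)=f(x;z+r\xi;s)$ for $r\in[0,1]$, along a segment in the half-plane $\lambda>0$. Its derivative is continuous.

Since $\ell-\eta$ is affine in $r$, the segment splits into at most two pieces, inside each of which either $u\equiv0$ or $u>0$. Where $u\equiv0$, we have $\psi''=0$. Where $u>0$, we have $u'=-\frac{k-1}{\lambda}\big(\frac{\ell-\eta}{\lambda}\xi_1+\xi_2\big)$, and differentiating (2) gives
$$\psi''=\frac{u^{p-2}}{\lambda}\Big(\frac{\ell-\eta}{\lambda}\,\xi_1+\xi_2\Big)^2.$$
Thus $\psi'$ is nondecreasing, which proves convexity. On $\mathcal M$, the Cauchy-Schwarz inequality gives $\psi''\le L_z\|\xi\|^2$. Integrating twice proves the quadratic bound.

Now let $z\in\mathcal M$. As a function of the loss value, $u^{p-1}$ is bounded by $U^{p-1}$ and is Lipschitz with constant $(p-1)U^{p-2}(k-1)/\lambda_0=U^{p-2}/\lambda_0$. The product $u^{p-1}\nabla_x\ell$ is therefore Lipschitz in $x$ with constant $U^{p-2}G^2/\lambda_0+U^{p-1}L=L_x$. The bounds $\sigma_0$ and $\sigma_1$ follow from (2) and $0\le u\le U$. $\blacksquare$

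## Appendix C: Proof of Theorem 1

Write
$$b_t=\nabla_xF(x_t;z_t),\qquad\delta_t=D\|h_t-\nabla_zF(x_{t+1};z_t)\|,\qquad\kappa=\alpha L_x\le\tfrac14.$$
Conditionally on all earlier samples, $v_t$ and $h_t$ are unbiased, with variances at most $\sigma_0^2/n_x\le\epsilon^2/(24\kappa)$ and $\sigma_1^2/n_z$ respectively. Hence
$$\kappa\,\mathbb E\|v_t\|^2\le\tfrac14\mathbb E\|b_t\|^2+\frac{\epsilon^2}{24},\qquad\mathbb E\delta_t^2\le\frac{\epsilon^2}{48}.\tag{4}$$

**Descent.** Smoothness in $x$ gives $F(x_t;z_t)-F(x_{t+1};z_t)\ge\alpha\langle b_t,v_t\rangle-\frac{\alpha\kappa}{2}\|v_t\|^2$. Multiply by $4C=2/\alpha$, take expectations and use (4):
$$4C\,\mathbb E[F(x_t;z_t)-F(x_{t+1};z_t)]\ge2\mathbb E\|b_t\|^2-\kappa\,\mathbb E\|v_t\|^2\ge\mathbb E\|b_t\|^2-\frac{\epsilon^2}{24}.$$
Since $0\le g_t\le D\sigma_1\le C$, we have $\gamma_t=g_t/C$. The quadratic bound of Lemma 2 and $D^2L_z\le C$ give
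$$4C\,[F(x_{t+1};z_t)-F(x_{t+1};z_{t+1})]\ge4g_t(g_t-\delta_t)-2g_t^2\ge g_t^2-4\delta_t^2 .$$
Add the two inequalities in expectation and average over $t$. The left side telescopes, so
$$\frac1T\sum_{t=1}^T\mathbb E\big[\|b_t\|^2+g_t^2\big]\le\frac{4C\Delta}{T}+\frac{\epsilon^2}{24}+\frac{\epsilon^2}{12}\le\frac{\epsilon^2}{4}.\tag{5}$$
Therefore $\mathbb E[\|b_{t'}\|^2+g_{t'}^2]\le\epsilon^2/4$ for some deterministic $t'$, and also for an independent uniform $t'$. The rest of the proof applies to either choice.

**Stationarity in $x$.** By smoothness,
$$\|\nabla_xF(x_{t+1};z_t)\|\le\|b_t\|+\kappa\|v_t\|.\tag{6}$$
By (4), $\kappa^2\mathbb E\|v_{t'}\|^2\le\frac14\big(\frac1{16}+\frac1{24}\big)\epsilon^2\le\epsilon^2/36$. Jensen's inequality now gives
$$\mathbb E\|\nabla_xF(x_{t'+1};z_{t'})\|\le\frac\epsilon2+\frac\epsilon6\le\epsilon.$$

**Optimality in $z$.** Let $z_t^*$ minimize $F(x_{t+1};\cdot)$ on $\mathcal M$. By the choice of $e_t$ and the convexity of $\widehat F_t$,
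$$g_t\ge\langle h_t,z_t-z_t^*\rangle\ge\widehat F_t(z_t)-\widehat F_t(z_t^*)=F(x_{t+1};z_t)-F(x_{t+1};z_t^*)-\zeta_t,$$
where the equality defines the sampling error $\zeta_t$. The points $x_{t+1},z_t,z_t^*$ are determined before the batch for $\widehat F_t$ is drawn, so $\mathbb E\zeta_t=0$. Lemma 1 and $\rho\lambda_0=\epsilon/8$ give
$$0\le F(x_{t+1};z_t)-\Phi(x_{t+1})\le g_t+\zeta_t+\frac\epsilon8.\tag{7}$$
At $t=t'$, the right side has expectation at most $\epsilon/2+\epsilon/8\le\epsilon$. $\blacksquare$

## Appendix D: Proof of Proposition 1

Implied constants in this proof depend only on $k,\rho,B$. Let $P_0$ be uniform on $\{1,\dots,N\}$. Write $x=(y,w)\in\mathbb R\times\mathbb R^N$, and set
$$\ell(x;i)=2+(2\epsilon+\sin w_i)\sin y,\qquad x_1=0,\qquad z_1=\Big(\lambda_0,\ 2-\frac{\lambda_0}{k-1}\Big).$$
For $\epsilon\le1/4$, this loss takes values in $[1/2,7/2]$, is $2$-Lipschitz and has a $3$-Lipschitz gradient. For small $\epsilon$ we have $z_1\in\mathcal M$.

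For fixed $\epsilon$, the function $f$ is bounded on $\mathbb R^d\times\mathcal M$ independently of $N$. So are $\Delta$ and the total number of draws $T(n_x+n_z)$. As $N\to\infty$, the probability that no sample is drawn twice therefore tends to one. We work on this event, on which every sample $i$ has $w_i=0$ at the moment it is drawn.

Let $q_t$ and $q_t^+$ be the values of $u^{p-1}$ at $(x_t,z_t)$ and $(x_{t+1},z_t)$ for a sample with $w_i=0$. Since $1/n_x\ge10\epsilon^2$,
$$\|v_t\|^2=q_t^2\Big(4\epsilon^2\cos^2y_t+\frac{\sin^2y_t}{n_x}\Big)\ge q_t^2\epsilon^2(4+6\sin^2y_t),\qquad h_t=\Big(\frac{a^p-(q_t^+)^k}{k(k-1)},\ 1-q_t^+\Big).$$
We have $\alpha L_x\le1/4$ with $L_x=4U^{p-2}/\lambda_0+3U^{p-1}$. Together with the Lipschitz bound on $u^{p-1}$ from Appendix B, this gives
$$|y_{t+1}-y_t|\le2\epsilon\alpha q_t\le\epsilon,\qquad|q_t^+-q_t|\le\frac{U^{p-2}}{\lambda_0}\,4\epsilon^2\alpha q_t\le\epsilon^2q_t.\tag{8}$$

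Next we show that $g_t\ge|1-q_t^+|/2$. If $q_t^+>1$, then $\eta_t<\ell\le B-1/2$. If $q_t^+<1$, then $\ell-\eta_t<\lambda_t/(k-1)\le\bar\eta$, so $\eta_t>-\bar\eta+1/2$. In either case $\eta_t$ can move by $1/2$ in the descent direction without leaving $\mathcal M$, which proves the claim.

At $t=1$ we have $q_1=1$ and $\|v_1\|=2\epsilon$. By (8), the first coordinate of $h_1$ is positive for small $\epsilon$. Since $\lambda_1=\lambda_0$, only the second coordinate contributes to $g_1$, and $g_1\le R\epsilon^2$. Comparing the scores at $\hat t$ and at $1$ gives
$$q_{\hat t}^2\epsilon^2(4+6\sin^2y_{\hat t})+\tfrac14(1-q_{\hat t}^+)^2\le4\epsilon^2+R^2\epsilon^4 .$$
This inequality and (8) yield, in turn,
$$q_{\hat t}^+=1+\mathcal O(\epsilon),\qquad q_{\hat t}=1+\mathcal O(\epsilon),\qquad\sin^2y_{\hat t}=\mathcal O(\epsilon),\qquad|\cos y_{\hat t+1}|=1-\mathcal O(\epsilon).$$
At the output, every sample that was never drawn has $\partial_yf=2\epsilon q_{\hat t}^+\cos y_{\hat t+1}$. The other samples have $|\partial_yf|\le\sigma_0$, and their total mass tends to zero as $N\to\infty$. Hence
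$$\liminf_{N\to\infty}\ \mathbb E\|\nabla_xF(x_{\hat t+1};z_{\hat t})\|\ge(2-\mathcal O(\epsilon))\,\epsilon .$$
Choosing $\epsilon$ small and then $N$ large proves the proposition. $\blacksquare$

## Appendix E: Proof of Proposition 2

We use the bounded differences inequality (McDiarmid 1989) in the following form. If $Z$ is a function of $n$ independent variables, and changing any one variable changes $Z$ by at most $c$, then $\mathbb Ee^{\theta(Z-\mathbb EZ)}\le e^{\theta^2nc^2/8}$ for all $\theta>0$.

Let $Z_t$ be the norm of the sampling error of an average of $n$ vectors that are conditionally i.i.d. given the past and have norm at most $\sigma$. Its conditional mean is at most $\sigma/\sqrt n$, and the inequality applies conditionally with $c=2\sigma/n$. By Jensen's inequality,
$$\mathbb E\max_{t\le T}Z_t\le\inf_{\theta>0}\frac1\theta\log\sum_{t=1}^T\mathbb Ee^{\theta Z_t}\le\inf_{\theta>0}\Big(\frac{\sigma}{\sqrt n}+\frac{\log T}{\theta}+\frac{\theta\sigma^2}{2n}\Big)=\frac{\Lambda\sigma}{\sqrt n}.$$

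On $\mathcal M$ we have $0\le\lambda u^p/k\le RU^{p-1}$, so $|f(x;z;s)-f(x;z';s)|\le H$ for all $z,z'\in\mathcal M$. Apply the last display to $\|v_t-b_t\|$ with $\sigma=\sigma_0$, and to $|\zeta_t|$ with $\sigma=H$. This gives
$$\mathbb E\max_t\|v_t-b_t\|\le\frac\epsilon8,\qquad\mathbb E\max_t|\zeta_t|\le\frac\epsilon8 .$$
The minimum score is at most the average score, so (5) yields
$$\mathbb E\big[\|v_{\hat t}\|^2+g_{\hat t}^2\big]\le\frac{\epsilon^2}{4}+\frac{\sigma_0^2}{n_x}\le\frac{17\epsilon^2}{64}\le\Big(\frac{5\epsilon}{8}\Big)^2 .$$
Inequalities (6) and (7) hold for every realization, so they hold at $\hat t$. Using $\|b_t\|\le\|v_t\|+\|v_t-b_t\|$ in (6), we conclude that
$$\mathbb E\|\nabla_xF(x_{\hat t+1};z_{\hat t})\|\le\frac54\cdot\frac{5\epsilon}8+\frac\epsilon8\le\epsilon,$$
$$\mathbb E\big|F(x_{\hat t+1};z_{\hat t})-\Phi(x_{\hat t+1})\big|\le\frac{5\epsilon}8+\frac\epsilon8+\frac\epsilon8\le\epsilon.\qquad\blacksquare$$
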